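# TUCKER APPROXIMATION OF TOTALLY POSITIVE THREE-DIMENSIONAL ARRAYS IN ALMOST LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tucker approximation with an $r\times r\times r$ core for an $n\times n\times n$ array whose entries are evaluated on demand. Cross methods read very few entries, but for a general array they cannot certify their result. We ask which determinantal inequalities make a guarantee possible. Call an array totally positive if all minors of all its slices are positive and, for any two frontal slices, the ratio of a minor of the later slice to the same minor of the earlier one is nondecreasing in the row and column indices. Examples are $1/(i+j+k)$ and $1/\sqrt{i^2+j^2+k^2}$. For this class, in exact arithmetic, a deterministic cross algorithm reads $\mathcal O(nr^5\log n\log 2r)$ entries and attains the best Chebyshev error up to a factor $\mathcal O(r^6)$. A randomized algorithm attains, with probability at least $0.95$, the best Frobenius error up to a factor $\sqrt3+\delta$ in $n\operatorname{poly}(r,\log n,1/\delta)$ operations. The condition linking different slices cannot be dropped: without it, order $n^2$ entries are needed for $2\le r<n$, whatever factor is allowed.

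**Key words.** Tucker decomposition, cross approximation, total positivity, maximal volume, Monge arrays, sublinear algorithms

**AMS subject classifications.** 15A69, 15B48, 65F55, 68Q25

## 1. Introduction

Discretized integral operators give three-dimensional arrays that are too large to store, although any single entry is cheap to compute. A standard remedy is the Tucker approximation

$$a_{ijk}\approx\sum_{i',j',k'=1}^{r}g_{i'j'k'}\,u_{ii'}v_{jj'}w_{kk'}. \tag{1.1}$$

Let $\varepsilon_F$ and $\varepsilon_C$ be the least errors of (1.1) in the Frobenius and Chebyshev norms. The truncated higher-order SVD has Frobenius error at most $\sqrt3\,\varepsilon_F$ [2, 3], but it reads all $n^3$ entries.

Oseledets, Savostianov, and Tyrtyshnikov [1] proved that some $r$ fibers in each direction, with a small core, give Chebyshev error $\mathcal O(r^3)\varepsilon_F$. Their Cross3D algorithm looks for such fibers in time linear in $n$. Its pivot search and stopping rule are heuristic, and for general arrays they must be, since one unread entry can spoil the result. Nevertheless, it performs very well on the two arrays tested in [1],

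$$\frac1{i+j+k}\qquad\text{and}\qquad\frac1{\sqrt{i^2+j^2+k^2}}. \tag{1.2}$$

This suggests a question. *Do these arrays have a property, expressed by inequalities between their entries, that allows a near-best Tucker approximation to be found and certified in almost linear time?*

An obvious candidate is that every slice of either array is a totally positive matrix. We show that this is not enough: it leaves the problem with complexity of order $n^2$ (section 3). However, the arrays (1.2) also satisfy a monotonicity condition between minors of *different* slices. We call arrays with both properties totally positive (Definition 2.3). The class requires neither symmetry nor smoothness. For arrays in it, in exact arithmetic, we prove the following.

- The Chebyshev error of *any* given approximation (1.1) can be determined within a factor $\mathcal O(r^5)$ from $\mathcal O(nr^4\log n)$ entries (Corollary 4.5).
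- A deterministic cross algorithm attains Chebyshev error $\mathcal O(\min\{r^6\varepsilon_C,\ r^5\varepsilon_F\})$ in $n\log n\operatorname{poly}(r)$ operations (Theorem 4.7).
- A randomized algorithm matches the guarantee of the higher-order SVD, up to $\delta\varepsilon_F$ and with probability at least $0.95$, in $n\operatorname{poly}(r,\log n,1/\delta)$ operations (Theorem 5.4).

The difficulty is that the error of a Tucker approximation inherits no evident positivity. We compare each of its slices with a Schur complement of the corresponding slice of the array. Only $\mathcal O(r^3)$ different pivot sets are needed for all $n$ slices, and slices with the same pivot set can be searched together.

The existence theory of [1] was developed further in [4]. Algorithms with Frobenius guarantees for general tensors are known [5, 6], but they read all the nonzero entries. Guarantees for uniform sampling of fibers assume incoherence [7], which our class need not have, since it is closed under positive diagonal scaling. Exponential sums [8] give a priori bounds when a formula for the entries is known. For matrices, the pivot search is cheap in the semidefinite and diagonally dominant cases [9], and semidefinite matrices admit relative-error approximation from almost linearly many entries [10, 11]. The connection between total positivity and cross interpolation goes back to Micchelli and Pinkus [12]. We know of no earlier quasi-optimality guarantee in almost linear time for the arrays considered here.

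Several of our tools are standard: inequalities for minors and their integrals [13, 14], monotone optimization and matrix searching [15, 16, 17, 18], volume estimates and volume-increasing exchanges [19, 20, 21], exponential scaling [22], and adaptive sampling [23]. We claim no novelty for these or for their direct consequences for a single matrix.

## 2. Notation and definitions

All arrays are real and of size $n\times n\times n$, and $1\le r<n$. We write $[n]=\{1,\dots,n\}$. The unfolding $A^{(\nu)}$ is the $n\times n^2$ matrix whose columns are the fibers of $\mathcal A$ along mode $\nu$. An array has *Tucker rank at most $r$* if its three unfoldings have rank at most $r$. The norm $\|\cdot\|_C$ is the largest modulus of an entry. A *slice* is obtained by fixing one index, and $A_k=\mathcal A(:,:,k)$ is a *frontal* slice.

Entries and arithmetic are exact. Comparisons, square roots, logarithms, and random draws count as single operations, and an SVD has its usual polynomial cost.

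**DEFINITION 2.1.** A *cross of order $p$* in a matrix $M$ is a pair $X=(I,J)$ of sets of $p$ rows and $p$ columns. Put $M(X)=M(I,J)$ and $\operatorname{vol}X=|\det M(X)|$, with volume $1$ for $p=0$. If the volume is nonzero, the *residue* of $X$ is $S=M-M(:,J)M(I,J)^{-1}M(I,:)$.

The residue vanishes in the rows $I$ and the columns $J$. Elsewhere,

$$|S_{ij}|=\operatorname{vol}(I\cup i,\,J\cup j)\big/\operatorname{vol}(I,J). \tag{2.1}$$

We list $I$ and $J$ in increasing order and compare crosses of equal order componentwise. They then form a distributive lattice, with componentwise maximum $\vee$ and minimum $\wedge$. For fixed $(I,J)$, the map $(i,j)\mapsto(I\cup i,J\cup j)$, where $i\notin I$ and $j\notin J$, preserves $\vee$ and $\wedge$.

**DEFINITION 2.2.** A positive function $f$ on a lattice is *log-supermodular* if $f(x)f(y)\le f(x\vee y)f(x\wedge y)$ for all $x,y$.

**DEFINITION 2.3.** A matrix is *totally positive* if all its minors are strictly positive. We call an array *totally positive* if the following conditions hold.

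- **(T1)** All its $3n$ slices are totally positive.
- **(T2)** For $k<l$, the ratio $\det A_l(X)/\det A_k(X)$ is nondecreasing on the crosses $X$ of each order.

Both conditions survive multiplication of $a_{ijk}$ by $\alpha_i\beta_j\gamma_k$ with positive factors. The next two statements are proved in Appendix A. The first is known; see [13].

**LEMMA 2.4.** *In a totally positive matrix, the volume is log-supermodular on the crosses of each order.*

**PROPOSITION 2.5.** *Let $\mu$ be a positive $\sigma$-finite measure on $\Omega\subset\mathbb R$ that is not concentrated on fewer than $n$ points. Suppose that the matrices $[u_i(t_l)]$, $[v_j(t_l)]$, $[w_k(t_l)]$ are totally positive for all finite sequences $t_1<t_2<\cdots$ in $\Omega$. If the integrals*

$$a_{ijk}=\int_\Omega u_i(t)v_j(t)w_k(t)\,d\mu(t)$$

*exist and are finite, then $\mathcal A$ is totally positive.*

The algorithms will not have access to such a representation.

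**DEFINITION 2.6.** An *interpolation projector* with *nodes* $I\subset[n]$, $|I|\le r$, is a map $Px=Ux(I)$, where $U(I,:)$ is the identity and $\|U\|_C\le2$. For empty $I$ we set $P=0$.

Thus $Px$ agrees with $x$ at the nodes, and $\|Px\|_C\le2r\|x(I)\|_C$. Given three such projectors with nodes $I,J,K$, we let $P_\nu$ act on arrays along mode $\nu$ and put

$$\Pi=P_1P_2P_3,\qquad \mathcal E_\nu=\mathcal A-P_\nu\mathcal A .$$

The array $\Pi\mathcal A$ has the form (1.1) with core $\mathcal A(I,J,K)$.

## 3. A lower bound

We first show that total positivity of the slices does not lead to linear complexity. The accuracy demanded below is weaker than quasi-optimality in either norm, so the bound applies to both.

**THEOREM 3.1.** *Let $2\le r<n$, and let $c\ge1$ be arbitrary. Suppose an adaptive randomized algorithm reads at most $q$ entries and, for every array satisfying* (T1), *returns with probability at least $2/3$ an array $\tilde{\mathcal A}$ with $\|\mathcal A-\tilde{\mathcal A}\|_C\le c\,\varepsilon_F$. Then $q\ge\frac23n^2-1$.*

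*Proof.* We construct an almost rank-one array in which any one of $n^2$ entries can be raised without violating (T1). Put

$$h=n+1,\qquad g=hn+2,\qquad b_j=4^jgn^2 .$$

For a matrix $\sigma\in\{0,1\}^{n\times n}$ and a large $\lambda$, define an array $\mathcal T$ by

$$t_{ijk}=\lambda^{ij}+\lambda^{ik}+\lambda^{(h+m)i+b_m}+\lambda^{b_j+b_k-g(j-k)^2}+\mathbf 1_{j=k}\,\lambda^{hi+2b_j+\sigma_{ij}}, \tag{3.1}$$

where $m=\max(j,k)$. For a matrix $M$, let

$$(\partial M)_{ij}=M_{ij}-M_{i-1,j}-M_{i,j-1}+M_{i-1,j-1}.$$

We claim that for every slice $M$ of $\mathcal T$, the entries of $\partial M$ are $(1+o(1))\lambda^{e_{ij}}$ as $\lambda\to\infty$, with exponents satisfying $\partial e>0$.

Fix $k$. The second and fourth terms of (3.1) cancel in $\partial M$. The third contributes only for $j>k$. The fifth contributes only for $j=k$ and $j=k+1$, and in the latter case it is dominated by the third. Hence

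$$e_{ij}=\begin{cases}ij,&j<k,\\ hi+2b_k+\sigma_{ik},&j=k,\\ (h+j)i+b_j,&j>k.\end{cases}$$

In these three cases, $e_{ij}-e_{i-1,j}$ equals $j\le n-1$, lies in $[n,n+2]$, and equals $n+1+j\ge n+3$, respectively. It is therefore strictly increasing in $j$, as claimed. Since (3.1) is symmetric in $j$ and $k$, this also covers slices with fixed $j$.

Now fix $i$. The first two terms cancel. The fourth gives the exponent $b_j+b_k-g(j-k)^2$, because $b_j-b_{j-1}>gn^2$. The third contributes only for $j=k$, with exponent below $2b_j$. The fifth gives the leading exponent $2b_j+hi+\sigma_{ij}$ for $j=k$. Its only other contribution is for $|j-k|=1$, where its exponent is at most $2b_l+hn+1<5b_l-g$ with $l=\min(j,k)$, so it is dominated by the fourth. Therefore

$$e_{jk}=b_j+b_k-g(j-k)^2+d_{jk},\qquad 0\le d_{jk}<g,$$

and $\partial e=2g+\partial d>0$. This proves the claim.

When $\partial e>0$, the diagonal term has the strictly largest exponent in the expansion of every minor (cf. [24]). So we can fix $\lambda>1+10cn^{3/2}$ such that all the matrices $\partial M$ are totally positive for all $\sigma$.

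Consider a minor of $[1+\zeta M_{ij}]$ on $p$ consecutive rows and columns. Subtracting neighboring rows and columns shows that it equals $\zeta^{p-1}(\Delta+\mathcal O(\zeta))$, where $\Delta>0$ is a minor of $\partial M$ of order $p-1$. By Fekete's criterion [25], a matrix whose minors on consecutive rows and columns are positive is totally positive. Hence, for one small $\zeta>0$, all the arrays

$$a^\sigma_{ijk}=\lambda^{-hi-b_j-b_k}\,(\zeta^{-1}+t_{ijk})$$

satisfy (T1).

For $\sigma=0$, each of the five terms of (3.1) contributes at most $1$ to $a^0_{ijk}$. Thus $\mathcal A^0$ is within $5n^{3/2}$ of a rank-one array in the Frobenius norm. Take the $n^2$ matrices $\sigma$ that have a single nonzero entry. Each gives an array that differs from $\mathcal A^0$ by $\lambda-1$ at one position $(i,j,j)$, and so has $\varepsilon_F\le5n^{3/2}$. By the choice of $\lambda$, no output is acceptable for two of these arrays.

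Fix the random choices of the algorithm and run it on $\mathcal A^0$. On all but at most $q$ of the $n^2$ arrays, it sees the same entries and returns the same output. It therefore succeeds on at most $q+1$ of them. Averaging over the random choices gives $(q+1)/n^2\ge2/3$. ∎

## 4. The cross approximation method

Our aim is a small set of positions at which a large error of $\Pi\mathcal A$ must be visible.

### 4.1. A single slice

Let $M$ be a totally positive $n\times n$ matrix, and let $|I|,|J|\le r$. For each $p=0,\dots,\min(|I|,|J|)$, choose a cross $X_p$ of maximal volume among the crosses of order $p$ *contained in $(I,J)$*. Let $x_p$ be a position where its $n\times n$ residue has the largest modulus. We call the positions $x_p$ the *probes* of $M$ relative to $(I,J)$. Ties may be broken arbitrarily.

**LEMMA 4.1.** *Let $P,P'$ be interpolation projectors with nodes $I,J$, and let $R=M-PMP'^\top$. If $|R_{ij}|\le\tau$ whenever $i\in I$ or $j\in J$, where $\tau\ge0$, then*

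$$\|R\|_C\le\max_p|R(x_p)|+16r^2\tau .$$

*Proof.* We may assume $\tau>0$, since the case $\tau=0$ follows by a limit. Let $U,U'$ be the matrices defining the projectors and put $\Phi=M(I,J)$, so that $M=U\Phi U'^\top+R$.

Put $\omega_p=\operatorname{vol}X_p$ and choose $p$ to maximize $\omega_p(\tau/2)^{-p}$. Write $X_p=(I',J')$ and

$$\Psi=M(I',J'),\quad F=M(I,J')\Psi^{-1},\quad H=\Psi^{-1}M(I',J),\quad \Sigma=\Phi-F\Psi H .$$

Cramer's rule, (2.1), and the choice of $p$ give

$$\|F\|_C,\ \|H\|_C\le1,\qquad \|\Psi^{-1}\|_C\le\frac{\omega_{p-1}}{\omega_p}\le\frac2\tau,\qquad \|\Sigma\|_C\le\frac{\omega_{p+1}}{\omega_p}\le\frac\tau2 .$$

For $p=0$ the matrices $\Psi,F,H$ are empty, and for $p=\min(|I|,|J|)$ we have $\Sigma=0$.

Substitute $M(:,J')=UF\Psi+R(:,J')$ and $M(I',:)=\Psi HU'^\top+R(I',:)$ into the residue $S$ of $X_p$. This yields

$$S-R=U\Sigma U'^\top-R(:,J')HU'^\top-UFR(I',:)-R(:,J')\Psi^{-1}R(I',:).$$

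Each of the four terms has Chebyshev norm at most $2r^2\tau$. Consequently,

$$\|R\|_C\le|S(x_p)|+8r^2\tau\le|R(x_p)|+16r^2\tau .\qquad∎$$

By (2.1) and Lemma 2.4, $|S|$ is log-supermodular outside the rows and columns of its cross. The SMAWK algorithm [16] finds a largest entry of a log-supermodular $a\times b$ matrix with $\mathcal O(a+b)$ evaluations and operations. Once $X_p$ is known, its probe therefore costs $\mathcal O(n)$ evaluations of the residue.

### 4.2. From slices to the whole array

Fix interpolation projectors with nodes $I,J,K$. A *test set* $T$ consists of the following positions:

1. the fibers $[n]\times J\times K$, $\ I\times[n]\times K$, and $I\times J\times[n]$;
2. the probes of $\mathcal A(:,j,:)$ relative to $(I,K)$ for $j\in J$, and those of $\mathcal A(i,:,:)$ relative to $(J,K)$ for $i\in I$;
3. the probes of all frontal slices relative to $(I,J)$.

**THEOREM 4.2.** *Let $\mathcal A$ satisfy* (T1), *and let $\eta=\max_\nu\max_{x\in T}|\mathcal E_\nu(x)|$. Then*

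$$\|\mathcal A-\Pi\mathcal A\|_C\le400r^4\eta .$$

*Proof.* For distinct modes $\mu$ and $\nu$, we have

$$\mathcal A-P_\mu P_\nu\mathcal A=\mathcal E_\mu+P_\mu\mathcal E_\nu .$$

This array equals $\mathcal E_\mu$ where the index of mode $\nu$ is a node, and $\mathcal E_\nu$ where the index of mode $\mu$ is a node.

Fix $j\in J$, and let $R$ be the corresponding slice of $\mathcal A-P_1P_3\mathcal A$. Item 1 shows that Lemma 4.1 applies with $\tau=\eta$, and that $|P_1\mathcal E_3|\le2r\eta$ on this slice. At the probes, $|R|\le(1+2r)\eta$ by item 2. It follows that

$$|\mathcal E_1(i,j,k)|\le(1+4r+16r^2)\eta\le21r^2\eta\qquad\text{whenever }j\in J .$$

In the same way, $|\mathcal E_2(i,j,k)|\le21r^2\eta$ whenever $i\in I$.

Now let $R$ be any frontal slice of $\mathcal A-P_1P_2\mathcal A=\mathcal E_1+P_1\mathcal E_2$. Lemma 4.1 applies with $\tau=21r^2\eta$. At the probes, $|R|\le(1+42r^3)\eta$ by item 3. Hence

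$$\|\mathcal A-P_1P_2\mathcal A\|_C\le(1+42r^3+336r^4)\eta .$$

Finally, $P_1P_2\mathcal A-\Pi\mathcal A=P_1P_2\mathcal E_3$ has norm at most $4r^2\eta$ by item 1. The sum of the two bounds is at most $383r^4\eta$. ∎

Searching the frontal slices one at a time has a cost quadratic in $n$. We now use (T2) to reduce it.

### 4.3. How to search all slices at once

We need the monotonicity principle of Topkis [15] in the following form.

**LEMMA 4.3.** *Let $f,f'$ be log-supermodular on a finite lattice, with $f'/f$ nondecreasing. If $x$ maximizes $f$ and $y$ maximizes $f'$, then $x\wedge y$ maximizes $f$ and $x\vee y$ maximizes $f'$.*

*Proof.* Equality must hold throughout the chain

$$1\le\frac{f(x)}{f(x\wedge y)}\le\frac{f(x\vee y)}{f(y)}\le\frac{f'(x\vee y)}{f'(y)}\le1 .\qquad∎$$

**THEOREM 4.4.** *If $\mathcal A$ is totally positive, then a test set and the number $\eta$ can be computed from $\mathcal O(nr^4\log n)$ entries in $n\log n\operatorname{poly}(r)$ operations.*

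*Proof.* Read the fibers in item 1, and fix an order $p$.

*Choice of the crosses.* The crosses of order $p$ inside $(I,J)$ form a distributive lattice. Its height, which is also its number of join-irreducible elements, is

$$p(|I|-p)+p(|J|-p)\le r^2/2 .$$

A submodular function on such a lattice can be minimized with $\operatorname{poly}(r)$ evaluations and operations [18]. By Lemma 2.4 this applies to $-\log\det A_k(X)$, and it gives a cross $X_{p,k}$ of maximal volume for each $k$.

For $k=2,\dots,n$ in turn, replace $X_{p,k}$ by $X_{p,k}\vee X_{p,k-1}$. By (T2) and Lemma 4.3, the volumes stay maximal, and now

$$X_{p,1}\le X_{p,2}\le\dots\le X_{p,n}.$$

Thus $[n]$ splits into at most $r^2/2+1$ intervals, on each of which the cross is constant.

*Search within an interval.* Let $(I',J')$ be the cross of one interval. We must maximize

$$f_k(i,j)=\det A_k(I'\cup i,\,J'\cup j),\qquad i\notin I',\ j\notin J',$$

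for every $k$ in that interval. These functions are log-supermodular, and $f_l/f_k$ is nondecreasing for $k<l$ by (T2). We use bisection, as in [17].

Suppose a rectangle contains a global maximizer of $f_k$ for every $k$ in some range. Find a maximizer $x$ for the middle value of $k$ by applying SMAWK to the rectangle. By Lemma 4.3, every earlier slice has a maximizer in the part of the rectangle that is $\le x$, and every later slice has one in the part that is $\ge x$. Continue with these two parts.

A split increases the total of the side lengths by $2$, so this total is at most $4n$ on each of the $\mathcal O(\log n)$ levels. The interval therefore costs $\mathcal O(n\log n)$ evaluations of the functions $f_k$. Each evaluation needs at most $2r+1$ entries outside item 1.

There are $\mathcal O(r^3)$ intervals over all $p$, which gives the stated cost for item 3. The at most $2r$ slices of item 2 are treated separately. They and the evaluation of $\eta$ require $\mathcal O(nr^3)$ entries. ∎

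This gives a rigorous error estimate for the output of any method, including Cross3D.

**COROLLARY 4.5.** *Let $\mathcal A$ be totally positive, and let $\mathcal B$ be given in the form* (1.1). *At the cost stated in Theorem 4.4, one can find a position $x$ such that*

$$\|\mathcal A-\mathcal B\|_C\le\kappa\,|(\mathcal A-\mathcal B)(x)|,\qquad \kappa=1300r^5 .$$

*Proof.* Construct interpolation projectors onto the column spaces of the factors of $\mathcal B$ by the row exchanges of [1, Appendix A], with tolerance $2$. A start by pivoted QR is within a factor $r!$ of the maximal volume [26], and each exchange doubles the volume. So this takes $n\operatorname{poly}(r)$ operations.

Put $\mathcal R=\mathcal A-\mathcal B$. Since $P_\nu\mathcal B=\mathcal B$, we have $\mathcal E_\nu=\mathcal R-P_\nu\mathcal R$ and $\mathcal R=(\mathcal A-\Pi\mathcal A)+\Pi\mathcal R$. Enlarge $T$ by all positions obtained from its members by replacing one index with a node of the same mode. Let $x$ maximize $|\mathcal R|$ over these $\mathcal O(nr^3)$ positions. Then $\eta\le3r|\mathcal R(x)|$ and $\|\Pi\mathcal R\|_C\le8r^3|\mathcal R(x)|$, and Theorem 4.2 gives the result. ∎

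### 4.4. The algorithm

We combine the test with volume-increasing exchanges in the unfoldings.

**ALGORITHM 1.** For $\nu=1,2,3$, keep a cross $Y_\nu=(I_\nu,\Lambda_\nu)$ in $A^{(\nu)}$ of nonzero volume and order at most $r$, together with the matrix

$$U_\nu=A^{(\nu)}(:,\Lambda_\nu)\,A^{(\nu)}(I_\nu,\Lambda_\nu)^{-1}.$$

(0) Start with three empty crosses.

(1) While some $U_\nu$ has an entry of modulus greater than $2$, say in row $i$ and in the column belonging to $s\in I_\nu$, replace $s$ by $i$. Afterwards the $U_\nu$ define interpolation projectors, and the $\nu$th unfolding of $\mathcal E_\nu$ is the residue of $Y_\nu$.

(2) Compute a test set $T$, and find $\nu$ and $x\in T$ with $|\mathcal E_\nu(x)|=\eta$. If $\eta=0$, go to (5).

(3) Add to $Y_\nu$ the row and column through $x$, obtaining a submatrix $G$. If $Y_\nu$ has order less than $r$, take $G$ as the new cross and go to (1).

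(4) If $G$ has an $r\times r$ submatrix of volume greater than $2\operatorname{vol}Y_\nu$, take it as the new cross and go to (1).

(5) Return $\tilde{\mathcal A}=\Pi\mathcal A$, with factors $U_1,U_2,U_3$ and core $\mathcal A(I_1,I_2,I_3)$.

The analysis uses the estimate behind the maximal-volume principle [19, 20].

**LEMMA 4.6.** *Let $G$ be a submatrix of $A^{(\nu)}$ of order $q+1$, and let $\omega$ be the largest volume of its submatrices of order $q$. If $\operatorname{rank}B^{(\nu)}\le q$, then*

$$|\det G|\le(q+1)\,\omega\,\min\{(q+1)\|\mathcal A-\mathcal B\|_C,\ \|\mathcal A-\mathcal B\|_F\}.$$

*Proof.* Assume $G$ is nonsingular, and let $Z$ be the corresponding submatrix of $A^{(\nu)}-B^{(\nu)}$. Since $G-Z$ is singular,

$$1\le\|G^{-1}\|_F\|Z\|_F\le(q+1)\,\omega\,\|Z\|_F/|\det G| .$$

The minimum in the statement bounds $\|Z\|_F$. ∎

**THEOREM 4.7.** *For a totally positive array, Algorithm 1 reads $\mathcal O(nr^5\log n\log2r)$ entries, performs $n\log n\operatorname{poly}(r)$ operations, and returns an array of Tucker rank at most $r$ with*

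$$\|\mathcal A-\tilde{\mathcal A}\|_C\le800\,r^4(r+1)\min\{(r+1)\varepsilon_C,\ \varepsilon_F\}. \tag{4.1}$$

*Proof.* If the algorithm stops with $\eta=0$, the error is zero by Theorem 4.2. Otherwise step (4) has found no improvement. Since $|\det G|=\eta\operatorname{vol}Y_\nu$, Lemma 4.6 gives

$$\eta\le2(r+1)\min\{(r+1)\varepsilon_C,\ \varepsilon_F\},$$

and (4.1) follows from Theorem 4.2.

To count the steps, fix $\nu$ and let $W_q$ be the largest volume of a cross of order $q$ in $A^{(\nu)}$. Consider

$$\varphi=\log_2(W_q/\operatorname{vol}Y_\nu)\ge0,$$

where $q$ is the current order of $Y_\nu$. Initially $\varphi=0$. Each exchange in step (1) or (4) lowers $\varphi$ by more than $1$.

When step (3) raises the order from $q$ to $q+1\le r$, the volume is multiplied by $\eta$. Lemma 4.6 with $\mathcal B=\Pi\mathcal A$, applied to a submatrix of volume $W_{q+1}$, gives

$$W_{q+1}\le r^2W_q\|\mathcal A-\Pi\mathcal A\|_C\le400r^6\eta\,W_q .$$

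So $\varphi$ rises by at most $\log_2(400r^6)$, and this happens at most $r$ times. There are therefore $\mathcal O(r\log2r)$ changes of the crosses in all. Theorem 4.4 bounds the cost of each pass. ∎

Condition (T2) entered only through Theorem 4.4. Under (T1) alone, separate searches in the slices give (4.1) in $n^2\operatorname{poly}(r)$ operations. For fixed $r$, the order $n^2$ in Theorem 3.1 is thus sharp.

## 5. Approximation in the Frobenius norm

A direct passage from (4.1) to the Frobenius norm loses a factor $n^{3/2}$, as in [1, Corollary 3.2]. We avoid this loss by random scaling. Let $\alpha_i,\beta_j,\gamma_k$ be $3n$ independent exponential variables of mean one, and put

$$z^\circ_{ijk}=z_{ijk}\big/\sqrt{\alpha_i\beta_j\gamma_k},\qquad L=100(1+\ln 300n)^3 .$$

The map $\mathcal Z\mapsto\mathcal Z^\circ$ preserves total positivity and Tucker rank. The next two lemmas are proved in Appendix B.

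**LEMMA 5.1.** *Let $\mathcal Z$ be a fixed array.*

(a) *With probability at least $0.98$, $\|\mathcal Z^\circ\|_F^2\le L\|\mathcal Z\|_F^2$. This also holds if only some of the modes are scaled.*

(b) *For $t>0$, with probability at least $1-3n^2e^{-t}$, $\|\mathcal Z\|_F^2\le t^3\|\mathcal Z^\circ\|_C^2$.*

**LEMMA 5.2.** *Let $\mathcal R\ne0$ be fixed, and let the position $x$, depending on the scaling, always satisfy $\|\mathcal R^\circ\|_C\le\kappa|\mathcal R^\circ(x)|$. Put $\rho_{jk}=\|\mathcal R(:,j,k)\|_2^2/\|\mathcal R\|_F^2$, with row sums $\rho_{j\cdot}$ and column sums $\rho_{\cdot k}$. If $0<\theta\le1$ and*

$$\rho_{jk}\ge\theta\rho_{j\cdot}\rho_{\cdot k}, \tag{5.1}$$

*then $x$ lies on the fiber $(:,j,k)$ with probability at least $\theta\rho_{jk}/N$, where $N=8\kappa^4L^2$.*

One scaled run of Algorithm 1 already removes the power of $n$.

**LEMMA 5.3.** *Let $\mathcal A$ be totally positive. Apply Algorithm 1 to $\mathcal A^\circ$ and undo the scaling, obtaining $\mathcal B$. With probability at least $0.97$,*

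$$\|\mathcal A-\mathcal B\|_F\le\kappa_0\varepsilon_F,\qquad \kappa_0=800r^4(r+1)\sqrt{Lt^3},\quad t=(12r+2)\ln n+6 .$$

*Proof.* Any three nonsingular crosses in the unfoldings define an array by the formula in step (5), and this formula commutes with diagonal scaling. Hence $\mathcal B$ belongs to a family of at most $(n^3+1)^{3r}\le n^{12r}$ arrays that does not depend on the scaling. By Lemma 5.1(b) and a union bound over this family,

$$\|\mathcal A-\mathcal B\|_F\le t^{3/2}\|\mathcal A^\circ-\mathcal B^\circ\|_C$$

except with probability $3e^{-6}<0.01$. By Lemma 5.1(a), the best Frobenius error for $\mathcal A^\circ$ is at most $\sqrt L\,\varepsilon_F$ except with probability $0.02$. It remains to apply (4.1) to $\mathcal A^\circ$. ∎

We reduce $\kappa_0$ to a constant by adaptive sampling [23], using Corollary 4.5 as the sampler.

**ALGORITHM 2.** Given $0<\delta\le1$, put $\theta=\delta^2/(600\kappa_0^2)$ and $s=\lceil Nr/\theta^2\rceil$, where $N$ is computed with $\kappa=1300r^5$.

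(1) Compute $\mathcal B$ as in Lemma 5.3, and write $\mathcal R=\mathcal A-\mathcal B$.

(2) For each of $s$ new independent scalings, apply Corollary 4.5 to $\mathcal A^\circ$ and $\mathcal B^\circ$. Read the three fibers of $\mathcal A$ through the position found.

(3) Let $Q_\nu$ be the orthogonal projector onto the span of the sampled fibers of mode $\nu$ and the columns of the $\nu$th factor of $\mathcal B$. Let $Q=Q_1Q_2Q_3$ act on arrays, and let $D\le(r+s)^3$ be its rank.

(4) Let $e_x$ be the array with a single unit entry at $x$. Draw $s'=\lceil100D\kappa_0^2/\delta^2\rceil$ independent positions $x_l$ with probabilities $\pi(x)=\|Qe_x\|_F^2/D$, and form

$$\hat{\mathcal A}=\mathcal B+\frac1{s'}\sum_{l=1}^{s'}\frac{\mathcal R(x_l)}{\pi(x_l)}\,Qe_{x_l}.$$

Store it by its core in orthonormal bases of the three subspaces.

(5) Truncate this core to Tucker rank at most $r$ by the higher-order SVD, and return the resulting array $\tilde{\mathcal A}$.

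**THEOREM 5.4.** *For a totally positive array, Algorithm 2 uses $n\operatorname{poly}(r,\log n,1/\delta)$ entries and operations. With probability at least $0.95$,*

$$\|\mathcal A-\tilde{\mathcal A}\|_F\le(\sqrt3+5\delta)\,\varepsilon_F .$$

*If step* (5) *uses a best approximation of the core, the factor becomes $1+3\delta$. This needs no further entries, but the operation count is not claimed for that variant.*

*Proof.* The cost follows from Theorem 4.7, Corollary 4.5, and the fact that $\pi$ is a product of three distributions on $[n]$.

Condition on a $\mathcal B$ with $\|\mathcal R\|_F\le\kappa_0\varepsilon_F$. Note that $\mathcal R\ne0$, since the slices of $\mathcal A$ are nonsingular and $r<n$. Let $\mathcal B_*$ be a best Frobenius approximation of Tucker rank at most $r$, and let the columns of $V$ be an orthonormal basis of the row space of $B_*^{(1)}$. Then

$$B_*^{(1)}=A^{(1)}VV^\top .$$

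Indeed, the right-hand side is the unique matrix closest to $A^{(1)}$ with rows in that space. It is also the unfolding of a mode-1 product of $\mathcal B_*$, which has Tucker rank at most $r$.

Let $\Gamma$ be the set of pairs $(j,k)$ with $\rho_{jk}>0$ that satisfy (5.1). The other pairs carry total weight $\sum\rho_{jk}\le\theta$. Let $\pi_f$ be the probability that one trial in step (2) selects the mode-1 fiber $f$. To that trial attach the matrix $R^{(1)}(:,f)V(f,:)/\pi_f$ if $f\in\Gamma$, and zero otherwise. Let $Z$ be the average of these $s$ matrices.

The squared norm of the bias of $Z$, as an estimate of $R^{(1)}V$, is at most $\theta\|\mathcal R\|_F^2$. By Lemma 5.2, its variance is at most

$$\frac1s\sum_{f\in\Gamma}\frac{\|R^{(1)}(:,f)\|_2^2\,\|V(f,:)\|_2^2}{\pi_f}\le\frac{Nr}{\theta s}\|\mathcal R\|_F^2\le\theta\|\mathcal R\|_F^2 .$$

The columns of $Z$ and of $B^{(1)}$ lie in the range of $Q_1$. Therefore

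$$\mathbb E\|\mathcal B_*-Q_1\mathcal B_*\|_F^2\le\mathbb E\|R^{(1)}V-Z\|_F^2\le2\theta\|\mathcal R\|_F^2 .$$

The same holds in the other two modes. As the $Q_\nu$ are commuting orthogonal projectors,

$$\mathbb E\|\mathcal B_*-Q\mathcal B_*\|_F^2\le6\theta\|\mathcal R\|_F^2\le\delta^2\varepsilon_F^2/100 .$$

Given $Q$, the array $\hat{\mathcal A}$ has mean $\mathcal B+Q\mathcal R=Q\mathcal A$ and variance at most $D\|\mathcal R\|_F^2/s'\le\delta^2\varepsilon_F^2/100$. By Markov's inequality, with overall probability at least $0.95$,

$$\|\mathcal A-Q\mathcal B_*\|_F\le(1+\delta)\varepsilon_F,\qquad\|\hat{\mathcal A}-Q\mathcal A\|_F\le\delta\varepsilon_F .$$

Put $a=\|\mathcal A-Q\mathcal A\|_F$ and $b=\|Q\mathcal A-Q\mathcal B_*\|_F$, so that $a^2+b^2\le(1+\delta)^2\varepsilon_F^2$. Step (5) gives $\|\hat{\mathcal A}-\tilde{\mathcal A}\|_F\le c\|\hat{\mathcal A}-Q\mathcal B_*\|_F$, where $c=\sqrt3$ for the higher-order SVD and $c=1$ for a best approximation. Hence $\|Q\mathcal A-\tilde{\mathcal A}\|_F\le cb+(1+c)\delta\varepsilon_F$. Since $\tilde{\mathcal A}$ lies in the range of $Q$,

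$$\|\mathcal A-\tilde{\mathcal A}\|_F\le\sqrt{a^2+c^2b^2}+(1+c)\delta\varepsilon_F\le\big(c+(1+2c)\delta\big)\varepsilon_F .\qquad∎$$

## 6. Model arrays and limitations

The kernel $e^{xt}$ is totally positive [25]. After the substitution $t\to-t$, Proposition 2.5 therefore covers

$$a_{ijk}=\phi(x_i+y_j+z_k),\qquad\phi(s)=\int_0^\infty e^{-st}\,d\mu(t),$$

for arbitrary strictly increasing grids, whenever the positive measure $\mu$ has infinite support and the integrals converge. The first array in (1.2) has $d\mu=dt$ and $x_i=y_i=z_i=i$. The second has $d\mu=dt/\sqrt{\pi t}$ and $x_i=y_i=z_i=i^2$.

Another family is $a_{ijk}=f_{ij}g_{jk}h_{ik}$ with three totally positive matrices. Each slice is a diagonal scaling of one of them, which gives (T1). The ratio in (T2) is $\prod_{i\in I}(h_{il}/h_{ik})\prod_{j\in J}(g_{jl}/g_{jk})$, a product of increasing functions of the indices.

Our results concern worst-case complexity, and we report no numerical experiments. The powers of $r$ are much larger than those observed for Cross3D in [1]. Total positivity is assumed by the algorithms and is not verified by them.

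Some precision assumption is also unavoidable. By diagonal scaling, every array with one positive entry and zeros elsewhere is a limit of totally positive arrays. So the guarantees cannot hold for the whole class if entries are known only to a fixed absolute accuracy. We leave open the effect of small relative errors, the need for the factor $\log n$ in Theorem 4.4, and the extension to more than three dimensions.

## Appendix A. Inequalities for minors

*Proof of Lemma 2.4.* In a finite distributive lattice, it suffices to check the inequality when $X$ and $Y$ both cover $X\wedge Y$; the general case follows by telescoping. Then $X$ and $Y$ arise from $X\wedge Y$ by raising two different indices, $a\to a'=a+1$ and $b\to b'=b+1$. Let brackets denote the minor on the displayed indices together with the unchanged ones, all taken in increasing order.

If both are row indices, or both are column indices, we may assume $a<a'<b<b'$. The three-term Plücker relation gives

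$$[ab][a'b']-[a'b][ab']=[aa'][bb']>0 .$$

If $a$ is a row index and $b$ a column index, Sylvester's identity gives

$$[ab][a'b']-[a'b][ab']=[\ ]\,[aa'bb']>0 .\qquad∎$$

*Proof of Proposition 2.5.* For a cross $X=(I,J)$ of order $p$ and a strictly increasing $\mathbf t\in\Omega^p$, put

$$\psi_{X,k}(\mathbf t)=\det[u_i(t_m)]_{i\in I}\ \det[v_j(t_m)]_{j\in J}\ \prod_{m=1}^pw_k(t_m),$$

and set $\psi_{X,k}=0$ elsewhere. The composition formula [25] gives

$$\det A_k(X)=\int\psi_{X,k}\,d\mu^p>0 .$$

The other two directions are analogous, so (T1) holds.

Let $X\le Y$ and $k<l$. Apply Lemma 2.4 to the three kernels restricted to the points occurring in $\mathbf s$ and $\mathbf t$. This gives

$$\psi_{Y,k}(\mathbf s)\,\psi_{X,l}(\mathbf t)\le\psi_{Y,l}(\mathbf s\vee\mathbf t)\,\psi_{X,k}(\mathbf s\wedge\mathbf t).$$

The four functions theorem [14] states that if nonnegative functions satisfy $f_1(\mathbf s)f_2(\mathbf t)\le f_3(\mathbf s\vee\mathbf t)f_4(\mathbf s\wedge\mathbf t)$ everywhere, then $\int f_1\int f_2\le\int f_3\int f_4$ for any $\sigma$-finite product measure. Hence $\det A_k(Y)\det A_l(X)\le\det A_l(Y)\det A_k(X)$, which is (T2). ∎

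## Appendix B. Random scaling

We use the max-stability of exponential variables (cf. [22]): for $f_i\ge0$, the variable $\max_if_i/\alpha_i$ has the distribution of $(\sum_if_i)/\alpha_1$.

*Proof of Lemma 5.1.* (a) With probability at least $0.99$, all $3n$ variables are at least $a=1/(300n)$. Since $\mathbb E[\alpha_1^{-1}\mathbf 1_{\alpha_1\ge a}]\le1+\ln(1/a)$, the integral of $\|\mathcal Z^\circ\|_F^2$ over this event is at most $L\|\mathcal Z\|_F^2/100$. The same bound holds with fewer scaled modes. Markov's inequality finishes the proof.

(b) The inequality $\max_if_i/\alpha_i\ge t^{-1}\sum_if_i$ fails with probability at most $e^{-t}$. Apply it to the vector $(\sum_{j,k}z_{ijk}^2)_i$ with $\alpha$, to the $n$ vectors $(\sum_kz_{ijk}^2)_j$ with $\beta$, and to the $n^2$ vectors $(z_{ijk}^2)_k$ with $\gamma$. If none of these inequalities fails, choose $i$, then $j$, then $k$ to attain the respective maxima. Then $(z^\circ_{ijk})^2\ge t^{-3}\|\mathcal Z\|_F^2$. ∎

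*Proof of Lemma 5.2.* We may assume $\|\mathcal R\|_F=1$ and $\rho_{jk}>0$. Divide the positions $(i,j',k')$ into four groups:

$$j'=j,\ k'=k;\qquad j'\ne j,\ k'=k;\qquad j'=j,\ k'\ne k;\qquad j'\ne j,\ k'\ne k .$$

The largest squared entries of $\mathcal R^\circ$ in these groups have the form

$$\frac{m_0}{\beta_j\gamma_k},\qquad\frac{m_1}{\gamma_k},\qquad\frac{m_2}{\beta_j},\qquad m_3,$$

where $(m_0,\dots,m_3)$ is independent of $(\beta_j,\gamma_k)$. By max-stability and Lemma 5.1(a), with probability at least $1-e^{-1}-0.06>1/2$,

$$m_0\ge\rho_{jk},\qquad m_1\le L\rho_{\cdot k},\qquad m_2\le L\rho_{j\cdot},\qquad m_3\le L .$$

Independently of this, the inequalities

$$\beta_j<\frac{\rho_{jk}}{\kappa^2L\rho_{\cdot k}},\qquad\gamma_k<\frac{\theta\rho_{\cdot k}}{\kappa^2L}$$

hold with probability at least $\theta\rho_{jk}/(4\kappa^4L^2)$, because both bounds are at most $1$. When all six inequalities hold, they and (5.1) show that the first maximum exceeds $\kappa^2$ times each of the other three. Then $x$ must belong to the first group. ∎
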